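\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[small,compact]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{On the optimality of the triangular grid\\ among periodic codes for path integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Grid cells fire at the vertices of a triangular lattice, and are thought to help an animal keep track of its position by adding up small displacements. We ask which code lets it do so for the longest time. In our model the animal performs an isotropic, light-tailed random walk, and after each step a population with periodic tuning responds under Gaussian noise. The area of the period and the signal power are bounded. The lattice, the tuning curves, the number of cells and the decoder are otherwise arbitrary. We prove that, as the step size $\delta$ tends to zero, position can be maintained for $e^{(S+o(1))/\delta}$ steps and no longer, where $S$ is explicit. In the plane the exponent $S$ is attained by three sinusoidal waves at $120^\circ$ and, up to rigid motions, by no other code. This holds at every noise level and for every step distribution in our class. In three dimensions the optimal exponent is attained only on the face-centered cubic lattice, and in each dimension up to seven only on the densest lattice. For Gaussian steps, a one-line update rule attains it.

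\section{Introduction}

The firing fields of a grid cell form a triangular lattice \cite{Haft}, and the cells of one module share this lattice. Their joint activity therefore determines position only up to a lattice vector. To know where it is, the animal must follow this activity through time and accumulate the small displacements that it indicates. This is a form of {\em path integration}. Is the triangular grid the best periodic code for this task?

Papadimitriou \cite{Pap} approached the question through Fisher information, under Gaussian noise and a bound on signal power. On the circle he obtained a large family of near-sinusoidal optima. On the torus he obtained a grid by assuming that the tuning curves and correlations factor, and that the two directions are optimized separately. The angle between the directions remained free. He suggested that the need to compute the displacement, and not only to sense it, might fix this angle at $120^\circ$.

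We confirm this suggestion for a criterion that measures the outcome of path integration directly: the length of time for which the best decoder knows where the animal is. We keep the torus, the Gaussian noise and the power bound. We do not assume that the tuning curves factor, have a given shape, or are shifts of one another. The animal performs an isotropic random walk with small, light-tailed steps.

Most errors are harmless, because later responses correct them. The errors that accumulate are {\em slips}, in which the decoder ends up a whole period away from the truth. Slips are exponentially rare, and their rate depends on how well the code separates positions at all distances up to a period. We find the best possible exponent (Theorem~\ref{main}). In the plane a single code attains it. Its lattice is triangular, it has no harmonics, and it consists of three waves of equal strength, each present in two phases $90^\circ$ apart. The same code is optimal for every noise level and every step distribution that we allow.

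The advantage is large. For Gaussian steps, if the triangular code keeps track for $n$ steps, then no code on the square lattice of the same area and power keeps track for more than $n^{\sqrt3/2+o(1)}$ steps. For these steps the advantage can also be realized without an elaborate decoder. It suffices to add to the current estimate, at each step, one linear function of the responses (Theorem~\ref{rule}).

\paragraph{Related work:}
Normative theories of grid cells are surveyed in \cite{DW}. The closest result is that of Mathis, Stemmler and Herz \cite{MSH}. They periodize a fixed, compactly supported firing field, and find that Fisher information favors the densest packing; see also \cite{WPB,Bet}. Xu et al.\ \cite{Xu} argue that the hexagonal flat torus best preserves small distances, because its fourth-order distortion is isotropic. Hexagonal patterns also arise from nonnegative principal component analysis \cite{Dor}. These criteria do not concern the accumulation of errors along a trajectory. Mosheiff et al.\ \cite{Mos} do decode a random walk, but they take the grid as given and optimize the allocation of cells to modules.

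On the circle, slips are the cycle slips of phase tracking, and the rule of Theorem~\ref{rule} is the first-order phase-locked loop, whose slip time was computed by Viterbi \cite{Vit}. The decoder that maximizes the time to lose lock for a {\em given} signal is studied by asymptotic methods in \cite{FS,EBS}. Those papers report a large gain over the phase-locked loop in continuous time. In our model and for our criterion, the exponent admits no such gain.

Two geometric ideas are borrowed. Averaging over parallel closed loops and then invoking the densest lattice is the method of Loewner's systolic inequality \cite{Pu}. Building flat tori of constant normal curvature from spherical designs is due to Gromov \cite{Gro}; see also \cite{Pet}. Exponential tilting and two-point testing bounds are standard.

\section{Every periodic code eventually loses track}

Fix a dimension $d$ and a number $J>0$. A {\em code} consists of a lattice $\Lambda\subset\R^d$ whose cell has volume $\vol(\Lambda)\le1$, and a Lipschitz, $\Lambda$-periodic map $F:\R^d\to\R^N$ such that
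\begin{equation}\label{power}
\sum_{i=1}^N|\nabla F_i(x)|^2\le dJ\qquad\text{for almost all }x.
\end{equation}
The $F_i$ are the tuning curves, and their number $N$ is arbitrary. The animal starts at $X_0=0$. Its positions and the responses of the cells are
$$X_{n+1}=X_n+\delta\xi_n,\qquad r_n=F(X_n)+\eta_n .$$
All the $\xi_n$ and $\eta_n$ are independent, and $\eta_n$ is a standard Gaussian vector. The steps $\xi_n$ have a fixed density $p$ that depends only on $|\xi|$, is bounded below by a positive constant near the origin, and has all exponential moments. Gaussian steps and steps uniform in a ball are examples. A {\em decoder} is any estimate $\hat X_n$ of $X_n$ computed from $r_0,\dots,r_n$.

Correlations between cells are included in this model. If rates $f$ have a nonsingular noise covariance $C$, take $F=C^{-1/2}f$. Then $DF^TDF$ is the Fisher information matrix. The unit bound on signal power used in \cite{Pap} implies (\ref{power}), with $1/(dJ)$ equal to the smallest eigenvalue of $C$.

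For a unit vector $u$ let $K(\theta)=\log\E\,e^{\theta u\cdot\xi}$. This function is smooth and strictly convex, and on $[0,\infty)$ it increases from $0$ to $\infty$. Hence
$$\Phi(h)=\tfrac12K^{-1}(h/8),\qquad h\ge0,$$
is continuous, concave and strictly increasing, with $\Phi(0)=0$.

Let $\ell$ be the largest possible length of the shortest nonzero vector in a lattice of volume one. For $d\le8$ the lattice $\Lambda_0$ attaining $\ell$ is unique up to orthogonal maps. It is a rescaling of $\mathbb Z$, $A_2$, $D_3$, $D_4$, $D_5$, $E_6$, $E_7$, $E_8$, respectively \cite{CS}. Here $A_2$ is the triangular lattice, for which $\ell^2=2/\sqrt3$, and $D_3$ is the face-centered cubic lattice. Define
$$S=\ell\int_0^1\Phi\Big(\frac{J\ell^2}{\pi^2}\sin^2\pi t\Big)\,dt .$$
For standard Gaussian steps, $\Phi(h)=\sqrt h/4$ and $S=\sqrt J\ell^2/(2\pi^2)$.

In Section 3 we define, for each $d\le7$, a {\em standard code} $G$ with lattice $\Lambda_0$. It does not depend on $p$ or $\delta$, and $J$ only scales it. On the line it is a cosine and a sine. In the plane it is
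\begin{equation}\label{hex}
G(x)=\Big(\frac{J}{4\sqrt3\,\pi^2}\Big)^{1/2}\big(\cos2\pi k_j\cdot x,\ \sin2\pi k_j\cdot x\big)_{j=1,2,3},
\end{equation}
where $k_1,k_2,k_3$ are shortest vectors of the dual lattice $\Lambda_0^*$, at $120^\circ$ to one another.

\begin{theorem}\label{main}
Fix $d$, $J$ and $p$ as above, and let $\delta\to0$.
\begin{itemize}
\item[(a)] Let $s>S$ and $R>0$. Then $\Pr(|\hat X_n-X_n|\le R)\to0$, uniformly over all codes, all decoders and all $n\ge e^{s/\delta}$.
\item[(b)] Let $d\le7$, $0<s<S$ and $R>0$. For the standard code there is a decoder with $\Pr(|\hat X_n-X_n|\le R)\to1$, uniformly over $n\le e^{s/\delta}$.
\item[(c)] Let $d\le7$. Call a sequence of codes $F_\delta$ {\em optimal} if, for every $0<s<S$, there are $R$ and decoders for which $\liminf\Pr(|\hat X_n-X_n|\le R)>0$ at $n=\lfloor e^{s/\delta}\rfloor$. The lattices of an optimal sequence converge to $\Lambda_0$, after orthogonal changes of coordinates. If $d\le2$, then moreover
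$$|F_\delta(x)-F_\delta(y)|\to|G(x)-G(y)|\quad\text{locally uniformly in }x,y.$$
In particular, for $d\le2$ a fixed code is optimal if and only if it is $G$, up to an orthogonal map of $\R^d$ and an isometric embedding of the response space.
\end{itemize}
\end{theorem}

We prove (a) in this section, (c) in Section 3, and (b) in Section 4.

A slip can happen as follows. Two walks leave a point $m$ in opposite directions until they differ by a period $\lambda$, while the responses stay about halfway between the two expected ones. Nothing observed later can tell the walks apart. To measure the cost of this event, put
$$\Delta_{m,\lambda}(t)=\big|F(m+\tfrac t2\lambda)-F(m-\tfrac t2\lambda)\big|^2,\qquad
c(m,\lambda)=|\lambda|\int_0^1\Phi\big(\Delta_{m,\lambda}(t)\big)\,dt .$$

\begin{lemma}\label{slip}
Fix $B\ge1$, $R>0$ and $0\le\sigma<s$. Consider the codes that have a vector $\lambda\in\Lambda$, with $1/B\le|\lambda|\le B$, such that every point of $\R^d$ is within $B$ of a point $m$ with $c(m,\lambda)\le\sigma$. Then $\Pr(|\hat X_n-X_n|\le R)\to0$, uniformly over these codes, all decoders and all $n\ge\lfloor e^{s/\delta}\rfloor$.
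\end{lemma}

\begin{proof}
Let $\gamma=(s-\sigma)/4$. We cut the walk into blocks, and first study a block that starts at a point $z$. All estimates are uniform in $z$ and in the code. They use only that $F$ is $\sqrt{dJ}$-Lipschitz, and do not involve $N$.

{\em A pair of mirror walks.} Choose $m$ within $B$ of $z$ with $c(m,\lambda)\le\sigma$. The set of points satisfying the last inequality is closed and periodic, so we can make $m-z$ a measurable function of $z\bmod\Lambda$. Divide $[0,1]$ into $q$ equal intervals. Let $h_i$ be $1/q$ plus the maximum of $\Delta_{m,\lambda}$ on the $i$th interval. The functions $\Delta_{m,\lambda}$ are uniformly bounded and uniformly Lipschitz, so we can fix $q$ such that always
$$\frac{|\lambda|}{q}\sum_{i=1}^q\Phi(h_i)\le\sigma+\gamma .$$
Put $\theta_0=\gamma/B$ and $\theta_i=2\Phi(h_i)$, so that $K(\theta_i)=h_i/8$ for $i\ge1$. These numbers lie in a fixed compact subset of $(0,\infty)$.

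A step {\em tilted} by $\theta$ in direction $u$ has density $p(\xi)e^{\theta u\cdot\xi-K(\theta)}$ and mean $K'(\theta)u$. Let $\nu$ be the joint density of the following sequence of independent steps.
\begin{itemize}
\item {\em Approach:} $\lfloor|m-z|/(\delta K'(\theta_0))\rfloor$ steps, tilted by $\theta_0$ in the direction of $m-z$.
\item {\em Separation:} for $i=1,\dots,q$ in turn, $n_i=\lfloor|\lambda|/(2q\delta K'(\theta_i))\rfloor$ steps, tilted by $\theta_i$ in the direction of $\lambda$.
\item {\em Correction:} $n_*=\lceil\delta^{-2/3}\rceil$ steps, uniform in the ball of radius $\rho$ about $0$. Here $\rho$ is chosen so that $p$ is bounded below on the ball of radius $2\rho$.
\end{itemize}
The total number of these steps is $O(1/\delta)$, and we take it as the length of the block.

For a sequence $\xi$ of this length, define its {\em mirror image} $\tau\xi$ by keeping the approach steps, negating the separation steps, and adding
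$$w=\frac{2\delta\sum_{\rm separation}\xi_j-\lambda}{n_*\delta}$$
to every correction step. The map $\tau$ is an affine bijection that preserves volume. The walk with steps $\tau\xi$ ends exactly at the endpoint of the walk with steps $\xi$, minus $\lambda$.

{\em The two walks are confused with probability about $e^{-\sigma/\delta}$.} Under $\nu$ the position has variance $O(\delta)$. By Kolmogorov's maximal inequality, with probability $1-o(1)$ the walk stays within $\delta^{2/5}$ of its mean throughout the first two stages. Assume that it does. Then $w=O(\delta^{2/5-1/3})=o(1)$, so the correction steps of both walks lie in the ball of radius $2\rho$. Write $P(\xi)=\prod_jp(\xi_j)$ for the true density of the steps. Since $p$ is even,
\begin{align}
\delta\log\frac{\nu(\xi)}{\min\{P(\xi),P(\tau\xi)\}}
&\le\theta_0|m-z|+\sum_{i=1}^q\Big(\frac{\theta_i|\lambda|}{2q}-\delta n_iK(\theta_i)\Big)+o(1)\nonumber\\
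&\le\sigma+2\gamma-\frac\delta8\sum_{i=1}^qn_ih_i+o(1).\label{tilt}
\end{align}
The two walks $X_j$ and $X'_j$ coincide during the approach. During the $i$th part of the separation they are at $m\pm t\lambda/2+o(1)$, with $t$ in the $i$th interval. During the $o(1/\delta)$ correction steps their distance is bounded. Therefore
$$D^2:=\sum_j|F(X_j)-F(X'_j)|^2\le\sum_in_ih_i+o(1/\delta).$$
The minimum of two standard Gaussian densities whose means are $D$ apart has integral $2\Pr(Z>D/2)\ge e^{-D^2/8-O(D+1)}$, where $Z$ is a standard normal variable. Here $D=O(\delta^{-1/2})$.

Let $g(\xi,r)$ be the true joint density of the steps of the block and the responses that follow them, and let $g_-(\xi,r)=\min\{g(\xi,r),g(\tau\xi,r)\}$. Integrate first over $r$, and then over the typical $\xi$ using (\ref{tilt}). The sums $\sum n_ih_i$ cancel, and for small $\delta$ we get
$$\beta:=\iint g_-\ \ge\ e^{-(\sigma+3\gamma)/\delta}.$$

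{\em The confusions accumulate.} We have $g(\xi,r)\ge\frac12g_-(\xi,r)+\frac12g_-(\tau^{-1}\xi,r)$. Hence the block can be sampled as follows. With probability $\beta$ it is declared {\em ambiguous}. In that case we draw $(\xi,r)$ from $g_-/\beta$, and a fair coin decides whether the steps are $\xi$ or $\tau\xi$. Otherwise we draw from the normalized remainder of $g$.

The coin does not affect the responses, and it moves the endpoint only by a period. The construction of the next block depends only on its starting point modulo $\Lambda$. So we may sample all the blocks first and toss the coins last.

Let $M$ be the number of ambiguous blocks completed by time $n$, and condition on everything except their $M$ coins. Then $\hat X_n$ is fixed, while $X_n$ is a fixed vector minus $\lambda$ times a Binomial$(M,\frac12)$ variable. A ball of radius $R$ contains at most $2RB+1$ of its values, and each has probability at most $(M+1)^{-1/2}$. Finally, $M$ dominates a binomial variable with at least a constant times $\delta n$ trials and success probability $e^{-(\sigma+3\gamma)/\delta}$. Since $s=\sigma+4\gamma$, $M\to\infty$ in probability.
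\end{proof}

It remains to find a cheap slip in every code. Write $\avg$ for the average over a cell, and let $Q(v)=\avg|DF\,v|^2$. By (\ref{power}), this quadratic form has trace at most $dJ$. Expand $F(x)=\sum_{k\in\Lambda^*}a_ke^{2\pi ik\cdot x}$. For $\lambda\in\Lambda$ the numbers $k\cdot\lambda$ are integers, and $|\sin j\pi t|\le|j\sin\pi t|$ for every integer $j$. So Parseval's identity gives
\begin{equation}\label{parseval}
\avg_m\Delta_{m,\lambda}(t)=4\sum_k|a_k|^2\sin^2(\pi t\,k\cdot\lambda)\le4\sin^2\pi t\sum_k|a_k|^2(k\cdot\lambda)^2=\frac{Q(\lambda)}{\pi^2}\sin^2\pi t .
\end{equation}
The function
$$\Psi(b)=\ell\int_0^1\Phi\Big(b\,\frac{J\ell^2}{\pi^2}\sin^2\pi t\Big)dt$$
is concave and strictly increasing, and $\Psi(1)=S$. Hence there is $\kappa>0$, independent of the code, with $\Psi(b)\le S(1+\kappa(b-1))\le Se^{\kappa(b-1)}$ for all $b\ge0$. We combine physical distance and neural distance into the positive definite form
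$$\Gamma(v)=\frac{|v|^2+2\kappa Q(v)/J}{1+2\kappa}.$$
By Jensen's inequality, (\ref{parseval}), and $y\le e^{(y^2-1)/2}$,
\begin{equation}\label{cost}
\avg_mc(m,\lambda)\le\frac{|\lambda|}{\ell}\,\Psi\Big(\frac{Q(\lambda)}{J\ell^2}\Big)\le S\exp\Big[\Big(\frac12+\kappa\Big)\Big(\frac{\Gamma(\lambda)}{\ell^2}-1\Big)\Big].
\end{equation}
The trace of $\Gamma$ is at most $d$, so $\det\Gamma\le1$. Applying the definition of $\ell$ to the lattice $\Gamma^{1/2}\Lambda$ yields
\begin{equation}\label{hermite}
\min_{\lambda\in\Lambda\setminus\{0\}}\Gamma(\lambda)\le\ell^2\big(\det\Gamma\cdot\vol(\Lambda)^2\big)^{1/d}\le\ell^2 .
\end{equation}
Thus every code has a nonzero $\lambda\in\Lambda$ with $|\lambda|^2\le(1+2\kappa)\ell^2$, and a point $m$ with $c(m,\lambda)\le S$.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
If the claim fails, the success probability stays bounded away from zero along some sequence of codes with $\delta\to0$. Let $\mu$ be a shortest nonzero vector of the lattice. After passing to a subsequence, either $|\mu|\to0$ or $|\mu|$ is bounded below.

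In the first case, let $\lambda$ be a multiple of $\mu$ with $1\le|\lambda|\le2$. Since $F$ has period $\mu$, we have $\Delta_{m,\lambda}\le dJ|\mu|^2$. So $c(m,\lambda)\to0$ uniformly in $m$, and Lemma~\ref{slip} applies with any $\sigma>0$.

In the second case we use Mahler's theorem \cite{Cas}: lattices with volume bounded above and shortest vector bounded below form a relatively compact family. In particular, their covering radii are bounded. Take $\lambda$ and $m$ as found above. Every point of $m+\Lambda$ has cost at most $S$, so Lemma~\ref{slip} applies with $\sigma=S$. Both cases give a contradiction.
\end{proof}

On the square lattice $\mathbb Z^2$, one of the two unit vectors has $Q(\lambda)\le J$. For standard Gaussian steps, the first inequality of (\ref{cost}) then gives a slip of cost at most $\sqrt J/(2\pi^2)=\frac{\sqrt3}2S$. With Lemma~\ref{slip}, this proves the comparison made in the introduction.

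\section{The optimal grid is triangular}

Call a frequency $k\in\Lambda_0^*$ {\em fundamental} if $k\cdot\alpha\in\{-1,0,1\}$ for every shortest vector $\alpha$ of $\Lambda_0$. These are the frequencies that lose nothing in (\ref{parseval}) along any shortest vector. The shortest vectors span $\R^d$, so $\max_\alpha|k\cdot\alpha|$ is at least a positive constant times $|k|$, and there are finitely many fundamental frequencies. In the plane they are $0,\pm k_1,\pm k_2,\pm k_3$.

The standard code is
$$G(x)=\big(\sqrt{w_k}\cos2\pi k\cdot x,\ \sqrt{w_k}\sin2\pi k\cdot x\big)_{k\in\Omega},$$
where $\Omega$ is a set of fundamental frequencies that generates $\Lambda_0^*$. The positive weights $w_k$ are chosen so that $\sum w_k(k\cdot v)^2$ and $\sum w_k(k\cdot v)^4$ depend only on $|v|$. They are then scaled so that $4\pi^2\sum w_k(k\cdot v)^2=J|v|^2$, that is, $DG^TDG=JI$. Up to scale, we use the following choices.
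\begin{itemize}
\item For $d=1$ take $\Omega=\{1\}$. For $d=2$ take $k_1,k_2,k_3$ with equal weights. Over three angles $120^\circ$ apart, $\cos^2$ sums to $3/2$ and $\cos^4$ sums to $9/8$. This gives (\ref{hex}).
\item For $d=3,4,5$ the shortest vectors of $D_d$ are $\pm e_i\pm e_j$, with $i\ne j$. Take the $e_i$ with weight $1$ and all the vectors $(\pm\frac12,\dots,\pm\frac12)$ with weight $2^{3-d}$. The two sums are $3|v|^2$ and $\frac32|v|^4$.
\item For $d=6,7$ take the shortest vectors of $E_d^*$ with equal weights. Their squared length is $4/3$ or $3/2$, while $|\alpha|^2=2$, so $|k\cdot\alpha|<2$. Each root is the difference between one of them and its reflection, and $E_d$ has prime index in $E_d^*$, so they generate $E_d^*$. The two sums are invariant under the Weyl group, whose only invariants of degrees $2$ and $4$ are multiples of $|v|^2$ and $|v|^4$ \cite[Section 3.7]{Hum}.
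\end{itemize}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Let $F_\delta$ be optimal, with lattices $\Lambda_\delta$. Every subsequence is optimal, so it suffices to find one subsequence along which the conclusions hold.

{\em The lattice.} By the first case in the proof of (a), the shortest vectors of $\Lambda_\delta$ are bounded away from zero. Hence the covering radii are bounded. For every bounded sequence of nonzero vectors $\lambda_\delta\in\Lambda_\delta$ we must then have
\begin{equation}\label{tight}
\liminf\ \min_mc(m,\lambda_\delta)\ge S,
\end{equation}
since otherwise Lemma~\ref{slip} would apply along a subsequence with some $\sigma<s<S$.

Apply this to the minimizer in (\ref{hermite}). By (\ref{cost}), the minimum of $\Gamma$ tends to $\ell^2$. Therefore $\vol(\Lambda_\delta)\to1$ and $\det\Gamma\to1$. Since the trace of $\Gamma$ is at most $d$, it follows that $\Gamma\to I$, and so $Q\to JI$. The length of the shortest vector of $\Lambda_\delta$ thus tends to $\ell$. By Mahler's theorem and the uniqueness of $\Lambda_0$, after an orthogonal change of coordinates and along a subsequence, $\Lambda_\delta=A_\delta\Lambda_0$ with linear maps $A_\delta\to I$.

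{\em The harmonics vanish.} Let $a_k$, for $k\in\Lambda_0^*$, now denote the Fourier coefficients of $F_\delta\circ A_\delta$. Fix a shortest vector $\alpha$ of $\Lambda_0$ and let $\lambda=A_\delta\alpha$. For $\frac13\le t\le\frac23$ and integers $|j|\ge2$,
$$\sin^2j\pi t\le1\le j^2\sin^2\pi t-j^2/2 .$$
On this interval, therefore, (\ref{parseval}) holds with a deficit of at least
$$2\sum_{|k\cdot\alpha|\ge2}|a_k|^2(k\cdot\alpha)^2 .$$
We have $|\lambda|\to\ell$ and $Q(\lambda)\to J\ell^2$, and $\Phi$ is continuous and strictly increasing. So Jensen's inequality and (\ref{tight}) force the deficit to tend to zero. Summing over $\alpha$, we find that the sum of $|k|^2|a_k|^2$ over the non-fundamental $k$ tends to zero.

The coefficients at nonzero fundamental frequencies are bounded, by (\ref{power}). The non-fundamental part of $F_\delta\circ A_\delta$ therefore has a bounded Lipschitz constant. It tends to zero in mean square, and hence uniformly.

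Pass to a subsequence along which all inner products between the real and imaginary parts of the coefficients at nonzero fundamental frequencies converge. There is a real, vector-valued trigonometric polynomial $H$, with only these frequencies, whose coefficients have the limiting inner products. Then $|F_\delta(x)-F_\delta(y)|\to|H(x)-H(y)|$ locally uniformly. Moreover, for every shortest vector $\alpha$ we have $\avg|DH\,\alpha|^2=J\ell^2$, and by (\ref{tight}) the cost $c_H(m,\alpha)$ computed from $H$ is at least $S$ for all $m$.

{\em The sensitivity is uniform.} Since $k\cdot\alpha\in\{-1,0,1\}$ for all frequencies of $H$,
$$H(m+\tfrac t2\alpha)-H(m-\tfrac t2\alpha)=\frac{\sin\pi t}{\pi}\,DH(m)\alpha .$$
Consequently $c_H(m,\alpha)=\Psi\big(|DH(m)\alpha|^2/(J\ell^2)\big)$, and so $|DH(m)\alpha|^2\ge J\ell^2$ for all $m$. The average is $J\ell^2$, so equality holds everywhere.

Now let $d\le2$. A quadratic form is determined by its values on the shortest vectors of $\Lambda_0$, so $DH^TDH=JI$. Write $b_k$ for the coefficients of $H$, and $b_k\cdot b_{k'}$ for their bilinear product. Then
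$$-4\pi^2\sum_{k,k'}(b_k\cdot b_{k'})\,kk'^{\,T}e^{2\pi i(k+k')\cdot x}=JI .$$
The frequencies of $H$ have equal length. Hence a nonzero vector is the sum of at most one unordered pair of them. Since $kk'^{\,T}+k'k^T\ne0$, we get $b_k\cdot b_{k'}=0$ whenever $k+k'\ne0$. The constant term determines the numbers $|b_k|^2$. This is clear on the line, and in the plane it holds because the three matrices $k_jk_j^T$ are linearly independent.

The code $G$ satisfies the same equation, so its coefficients have the same inner products as those of $H$. Thus $|H(x)-H(y)|=|G(x)-G(y)|$. The assertion about a fixed code follows by taking a constant sequence, and its converse is part (b).
\end{proof}

The planar optimum can be realized by shifts of a single nonnegative tuning curve, a multiple of
$$\tfrac32+\cos2\pi k_1\cdot x+\cos2\pi k_2\cdot x+\cos2\pi k_3\cdot x .$$
Its peaks form a triangular grid. For any integer $q\ge3$, shift it by the $q^2$ points of $\frac1q\Lambda_0$ modulo $\Lambda_0$. The six frequencies define distinct, hence orthogonal, characters of this group of shifts. So the population is an isometric copy of $G$.

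Under the power constraint of \cite{Pap}, the planar optimum is available whenever the smallest eigenvalue of $C$ has multiplicity at least six. One places a multiple of $G$ in that eigenspace, and adds a constant to make the rates nonnegative.

\section{Computing the position}

We now show that the standard code has no slip cheaper than $S$. The quantity
$$U(v)=|G(x+v)-G(x)|^2=4\sum_{k\in\Omega}w_k\sin^2\pi k\cdot v$$
does not depend on $x$. It vanishes exactly on $\Lambda_0$, because $\Omega$ generates $\Lambda_0^*$. The next proof is a form of Schur's classical comparison of arcs.

\begin{lemma}\label{chord}
For every unit vector $u$ and $0\le t\le\ell/2$,
$$\frac{d}{dt}U(tu)\ge\frac{J\ell}{\pi}\sin\frac{2\pi t}{\ell}\qquad\text{and}\qquad U(tu)\ge\frac{J\ell^2}{\pi^2}\sin^2\frac{\pi t}{\ell}.$$
\end{lemma}

\begin{proof}
The sum $\sum w_k(k\cdot u)^4$ does not depend on $u$. Evaluate it at $u=\alpha/\ell$ for a shortest vector $\alpha$, where $(k\cdot\alpha)^4=(k\cdot\alpha)^2$. The result is $J/(4\pi^2\ell^2)$. Hence the curve $\chi(t)=G(tu)$ has $|\chi'|=\sqrt J$ and $|\chi''|=2\pi\sqrt J/\ell$. The angle between $\chi'(t)$ and $\chi'(t')$ is therefore at most $2\pi|t-t'|/\ell$. For $t\le\ell/2$ this gives
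$$\frac d{dt}U(tu)=2\int_0^t\chi'(t')\cdot\chi'(t)\,dt'\ge2J\int_0^t\cos\frac{2\pi(t-t')}{\ell}\,dt'=\frac{J\ell}\pi\sin\frac{2\pi t}\ell .$$
Integrating gives the second inequality.
\end{proof}

The open balls of radius $\ell/2$ around lattice points are disjoint. An absolutely continuous path $v(t)$ that comes within $\varepsilon$ of two different lattice points must cross an annulus around each. By Lemma~\ref{chord},
\begin{equation}\label{cross}
\int\Phi(U(v))\,|\dot v|\,dt\ \ge\ S_\varepsilon:=2\int_\varepsilon^{\ell/2}\Phi\Big(\frac{J\ell^2}{\pi^2}\sin^2\frac{\pi t}\ell\Big)dt,
\end{equation}
and $S_\varepsilon\to S$ as $\varepsilon\to0$.

Let $L(y)=\sup_\theta(\theta y-K(\theta))$. Taking $\theta=2\Phi(h)$ shows that
\begin{equation}\label{young}
L(y)+h/8\ge2\Phi(h)\,y\qquad(y,h\ge0).
\end{equation}
We use Mogulskii's theorem \cite[Section 5.1]{DZ} in the following form. On a fixed time interval, consider the absolutely continuous pairs $(\phi,\psi)$ that start at zero and satisfy $\int\big(L(|\dot\phi|)+\frac12|\dot\psi|^2\big)dt\le s_1$. This set is compact in the uniform norm. The random path $t\mapsto\delta\sum_{j<\lfloor t/\delta\rfloor}(\xi_j,\eta_j)$ lies outside any fixed neighborhood of it with probability at most $e^{-(s_1-o(1))/\delta}$.

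\begin{proof}[Proof of Theorem~\ref{main}(b)]
Choose $s_1\in(s,S)$, and then $\varepsilon>0$ with $S_\varepsilon>s_1$, $12\varepsilon<\ell$ and $8\varepsilon<R$. Put
$$t_0=\frac{8s_1}{\min\{U(v):\operatorname{dist}(v,\Lambda_0)\ge\varepsilon\}},\qquad T=5t_0 .$$
We measure time so that one step lasts $\delta$. The decoder will fit a path to the responses in each of a series of overlapping windows of duration $2T$, and then join the fitted paths.

{\em Two explanations of the same responses agree.} For an absolutely continuous trajectory $x$ and cumulative response $y$ on $[0,2T]$, let
$$A(x,y)=\int_0^{2T}\Big(L(|\dot x|)+\tfrac12|\dot y-G(x)|^2\Big)dt .$$
Let $\mathcal C$ be the set of pairs with $A(x,y)\le s_1$, $y(0)=0$, and $x(0)$ in a fixed closed cell of $\Lambda_0$. It is the image of the product of this cell with Mogulskii's set under the Lipschitz map
\begin{equation}\label{map}
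(z,\phi,\psi)\mapsto\Big(z+\phi,\ \int_0^{\,\cdot}G(z+\phi)\,dt+\psi\Big).
\end{equation}
In particular, $\mathcal C$ is compact.

Suppose that $(x,y)$ and $(x',y)$ are in $\mathcal C$, and let $v=x-x'$. By $|a|^2+|b|^2\ge\frac12|a-b|^2$ and (\ref{young}),
$$s_1\ge\frac{A(x,y)+A(x',y)}2\ge\int\Big(\frac{L(|\dot x|)+L(|\dot x'|)}2+\frac{U(v)}8\Big)dt\ge\int\Phi(U(v))\,|\dot v|\,dt .$$
Since $L\ge0$, we have $\int U(v)\,dt\le8s_1$. So $v$ is within $\varepsilon$ of the lattice outside a set of times of measure $t_0$. By (\ref{cross}), the nearby lattice point is the same at all the remaining times.

By compactness, there is $\zeta\in(0,\varepsilon)$ with the following property. If $(x,y),(x',y')\in\mathcal C$ and $\|y-y'\|_\infty<2\zeta$, then some lattice translate of $x'$ is within $2\varepsilon$ of $x$ outside a set of measure $t_0$. Indeed, a sequence of counterexamples with $\zeta\to0$ would have a uniform limit point contradicting the previous paragraph.

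{\em Every window has an explanation.} Start a window every $\lfloor T/\delta\rfloor$ steps, and use the windows that are complete by step $n$. Consecutive windows overlap for a time at least $T$. In a given window, let $X(t)$ be the true position, and let $Y(t)$ be $\delta$ times the sum of the responses from the start of the window to time $t$. Up to a lattice translation and an error $O(\delta)$, the pair $(X,Y)$ is the image under (\ref{map}) of its starting point and Mogulskii's random path.

Hence, except with probability $e^{-(s_1-o(1))/\delta}$, and after a lattice translation of $X$, both components of $(X,Y)$ are at distance less than $\zeta$ from those of a pair in $\mathcal C$. There are at most $e^{s/\delta}$ windows, so with probability $1-o(1)$ this holds in all of them. By Kolmogorov's inequality we may also assume that the walk stays within $\varepsilon$ of $X_0$ during its first $3T/\delta$ steps, and within $\varepsilon$ of $X_n$ during its last $3T/\delta$ steps.

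{\em The decoder.} If there is no complete window, output $0$. Otherwise, in each window choose $(x',y')\in\mathcal C$ with $\|y'-Y\|_\infty<\zeta$. By the choice of $\zeta$, some lattice translate of $x'$ is {\em accurate}, meaning that it is within $3\varepsilon$ of $X$ outside a set of measure $t_0$.

Translate the first path by a lattice vector so that it is within $4\varepsilon$ of $0$ for more than half of its window. Translate each later path so that it is within $6\varepsilon$ of its predecessor for more than half of their overlap. At most one translate qualifies, because two would qualify at a common time and $12\varepsilon<\ell$. By induction the accurate translate does qualify, because $2t_0<T/2$.

Finally, output a point that is within $4\varepsilon$ of the last path for more than half of its window. The true position $X_n$ is such a point, and any two such points are within $8\varepsilon<R$ of each other.
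\end{proof}

This decoder searches over paths. For Gaussian steps it can be replaced by a running sum of small displacements.

\begin{theorem}\label{rule}
Let $d\le7$, let the steps be standard Gaussian, and use the standard code. Put $\hat X_0=0$ and
$$\hat X_{n+1}=\hat X_n+\frac{\delta}{\sqrt J}\,DG(\hat X_n)^Tr_n .$$
For every $0<s<S$, with probability tending to one as $\delta\to0$, we have $|\hat X_n-X_n|<\ell/2$ simultaneously for all $n\le e^{s/\delta}$.
\end{theorem}

In this rule, wave $k$ pushes the estimate along $k$ in proportion to
$$r_k^{\sin}\cos2\pi k\cdot\hat X_n-r_k^{\cos}\sin2\pi k\cdot\hat X_n ,$$
where $r_k^{\cos}$ and $r_k^{\sin}$ are its two responses. It thus uses pairs of responses $90^\circ$ out of phase, as does the readout proposed in \cite{Pap}.

\begin{proof}
Since $|G|$ is constant, $DG(\hat x)^TG(x)=-\frac12\nabla U(\hat x-x)$. Put $W=U/(2\sqrt J)$. Since $DG^TDG=JI$, the error $V_n=\hat X_n-X_n$ satisfies
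$$V_{n+1}=V_n-\delta\nabla W(V_n)+\sqrt2\,\delta Z_n,$$
where $Z_n$ is standard Gaussian and independent of the past. By Lemma~\ref{chord}, $W(v)\ge S\sin^2(\pi|v|/\ell)$ for $|v|\le\ell/2$, and $\nabla W(v)\ne0$ for $0<|v|<\ell/2$. Choose $R<\ell/2$, $\omega\in(0,1)$ and $\gamma>0$ such that $\omega W(v)\ge s+2\gamma$ whenever $R\le|v|\le\ell/2$.

The derivatives of $W$ are bounded. Taylor's formula and a Gaussian integral therefore give, uniformly in $v$,
$$\E\big[e^{\omega W(V_{n+1})/\delta}\mid V_n=v\big]\le e^{\omega W(v)/\delta}\exp\big(-\omega(1-\omega)|\nabla W(v)|^2+O(\delta)\big).$$
Let $\delta$ be small. If $|v|\le R$ and $W(v)\ge\gamma$, then $|\nabla W(v)|$ is bounded below and the last factor is at most one. If $W(v)<\gamma$, the expected increase of $e^{\omega W/\delta}$ is at most $e^{\gamma/\delta}$.

Stop the process when $|V|$ first exceeds $R$. At time $n=\lfloor e^{s/\delta}\rfloor$ the stopped value of $e^{\omega W/\delta}$ has expectation at most $1+ne^{\gamma/\delta}$. By Markov's inequality, the probability of having stopped at a point with $|v|\le\ell/2$ is at most
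$$(1+ne^{\gamma/\delta})\,e^{-(s+2\gamma)/\delta}\to0 .$$
Stopping anywhere else requires a single jump of length at least $\ell/2-R$. This has probability at most $e^{-a/\delta^2}$ per step, for some $a>0$, and is negligible over $n$ steps.
\end{proof}

\section{Discussion}

Why three sinusoids, and why $120^\circ$? In our model each feature of the optimum prevents a cheap slip. The lattice is triangular because every other lattice has a period that is too short in the combined physical and neural metric $\Gamma$. The waves are pure sinusoids because harmonics separate distant positions less well for the same power. The waves have equal strength and come in quadrature pairs because otherwise some place and direction would be less sensitive than the average, and slips would occur there. In particular, no population of shifts of a product of two sinusoids is optimal, at any angle. The nonzero frequencies of such a product never form a regular hexagon.

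In three dimensions the theorem selects the face-centered cubic lattice, although we do not claim that the tuning curves are unique there. The restriction $d\le7$ cannot simply be dropped. The lattice $E_8$ is its own dual and has no nonzero fundamental frequency, since all coefficients of its highest root are at least two. The polynomial $H$ of Section 3 would have to be constant, so in dimension eight the bound $S$ is not attained.

Our analysis has limits. It concerns one module, and takes periodicity and the size of the period as given. It determines the exponent of the tracking time in the limit of small steps, and does not identify the best code at a fixed step size. It also assumes independent steps, and Gaussian noise that is independent across steps. Whether the same code remains optimal under Poisson spiking, or for trajectories with a persistent heading, is not settled here.

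\end{document}
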